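# A Short Proof of a Corrected Convergence Theorem for Parametric Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Arora and Ahuja compute their kernel maximum likelihood estimator by reweighted least squares. Their main theorem asserts that, for a convex non-decreasing kernel profile, the likelihood values converge, the parameters converge, and the limit is a local maximum. The last two assertions are false as printed, and we give a counterexample to each. We then correct the theorem and prove it briefly. For a differentiable profile and uniquely defined updates, the values converge, the parameters stay bounded, and every limit point is stationary. The parameters converge if one limit point is isolated, a condition that the original proof takes for granted. The argument rests on one scalar inequality and one observation about signs. For analytic profiles with positive first and second derivatives, such as the Gaussian, and regressors satisfying a spanning condition, we recover all three assertions for almost every data vector and almost every starting point.

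## 1 Introduction

A parametric model fitted to an image must ignore the pixels that belong to other surfaces. Singh, Arora and Ahuja [1] achieve this by maximizing a kernel estimate of the density of the residuals at zero. Their algorithm, parametric mean shift, solves one weighted least squares problem per step. Its guarantee, Theorem 9 of [1], makes three assertions for every kernel with a convex non-decreasing profile:

1. The likelihood values converge.
2. The parameter estimates converge.
3. Their limit is a local maximum.

This theorem cannot be proved as printed, because assertions 2 and 3 are false. The proof in [1] infers an isolated limit point from the finiteness of the sample, and a local maximum from a vanishing gradient. Neither inference is valid. It also takes the iterates to be bounded and requires the normal matrices to stay positive definite in the limit. We show that boundedness is automatic, that the requirement on the limit is unnecessary, and that isolation cannot be dropped.

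The ascent property of reweighted least squares is classical [2]. It appears for mean shift in Comaniciu and Meer [3] and for robust estimation in vision in Aftab and Hartley [4]. Closest to our setting, Yamasaki and Tanaka [5] prove assertion 1 for modal linear regression, and finite termination for the Epanechnikov kernel under a nondegeneracy condition. For ordinary mean shift, Li, Hu and Wu [6] prove convergence when there are finitely many stationary points. Yamasaki and Tanaka [7] remove that condition for a class including analytic kernels, using the Łojasiewicz inequality. We neither use nor subsume their result. Nonconvergent gradient trajectories on specially built smooth functions are known in both continuous and discrete time [8, 9]. Our counterexample must in addition be a kernel likelihood of finitely many observations.

Several ideas below are borrowed. The boundedness of weighted least squares solutions, uniformly in the weights, goes back to Dikin (see [10]), and Stewart [11] and Todd [12] prove it through sign patterns. The passage from vanishing steps to convergence is Ostrowski's [13]. Our treatment of saddle points follows the plan of Lee et al. [14], with the usual cone argument of stable manifold theory [15]. We prove each of these steps where it is needed.

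The contributions are as follows.

**(A)** For differentiable convex non-decreasing profiles and uniquely defined updates, we prove assertion 1, and assertion 2 given an isolated limit point (Theorem 4). This short proof cites no other result. One sign observation gives both bounded iterates and vanishing steps, so no eigenvalue bound, coercivity assumption or least squares theory is needed.

**(B)** For analytic profiles with positive first and second derivatives, and under a spanning condition on the regressors, we prove all three assertions for almost all data and starting points (Theorem 6).

**(C)** We show that the isolation hypothesis in (A) and both exceptional sets in (B) are needed (Examples 7 and 8).

Section 2 fixes the notation. Section 3 contains the proofs, and Section 4 the counterexamples.

## 2 Kernel Regression

The data are intensities $Y_1,\dots,Y_n$ at sites $\mathbf t_1,\dots,\mathbf t_n$. The model is $\mathbf g(\mathbf t)^T\Theta$ with $\Theta\in\mathbb R^m$. The spatial kernel supplies weights $w_i$ that sum to one and depend on neither $Y$ nor $\Theta$. We discard sites of weight zero. Following [1], we center the data:

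$$x_i=\mathbf g(\mathbf t_i)-\sum_l w_l\,\mathbf g(\mathbf t_l),\qquad y_i=Y_i-\sum_l w_lY_l,\qquad r_i(\Theta)=y_i-x_i^T\Theta .$$

Absorbing the bandwidth into the intensity kernel, we write

$$K(r)=h_Y^{-1}K_Y(r/h_Y)=\kappa(-r^2),\qquad \omega(r)=\kappa'(-r^2).$$

Throughout, the profile $\kappa:(-\infty,0]\to[0,\infty)$ is convex, non-decreasing and differentiable, as in [1]. Hence $\omega$ is continuous, non-negative and non-increasing in $|r|$.

**Definition 1 (Kernel Likelihood)** *The likelihood and the normal matrix are*

$$f(\Theta)=\sum_i w_iK(r_i(\Theta)),\qquad A(\Theta)=\sum_i w_i\,\omega(r_i(\Theta))\,x_ix_i^T .$$

*We put $b(\Theta)=\frac12\nabla f(\Theta)=\sum_i w_i\,\omega(r_i(\Theta))\,r_i(\Theta)\,x_i$.*

**Definition 2 (Parametric Mean Shift)** *Starting from $\Theta_1$, let $\Theta_{j+1}=T(\Theta_j)$, where $T(\Theta)=\Theta+A(\Theta)^{-1}b(\Theta)$. The sequence is well defined if every $A(\Theta_j)$ is invertible.*

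This is iteration (7) of [1]. It is well defined from every start if $\kappa'>0$ and the $x_i$ span $\mathbb R^m$, since then $v^TAv=\sum_i w_i\omega(r_i)(x_i^Tv)^2>0$ for $v\ne0$. With $r_{i,j}=r_i(\Theta_j)$, the update is equivalent to

$$\sum_i w_i\,\omega(r_{i,j})\,r_{i,j+1}\,x_i=0. \tag{1}$$

## 3 Convergence of the Parameter Estimates

### 3.1 Convex Profiles

**Lemma 3** *Let the sequence be well defined. For every $j$ and every $v\neq0$ there is an index $i$ with*

$$\omega(r_{i,j})>0,\qquad x_i^Tv\ne0,\qquad r_{i,j+1}\,x_i^Tv\ge0. \tag{2}$$

*Proof.* Some index has the first two properties, because $v^TA(\Theta_j)v>0$. If all such indices failed the third, the inner product of (1) with $v$ would be negative. □

There are finitely many indices. So for fixed $v$, any subsequence can be thinned until the same $i$ satisfies (2) all along it.

**Theorem 4 (Convergence of Parametric Mean Shift)** *Let $\kappa$ be convex, non-decreasing and differentiable, and let $\{\Theta_j\}$ be well defined.*

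*(a) The values $f(\Theta_j)$ are non-decreasing and converge.*

*(b) The sequence $\{\Theta_j\}$ is bounded, $\Theta_{j+1}-\Theta_j\to0$, and every limit point is a stationary point of $f$.*

*(c) The sequence converges if one of its limit points is isolated among its limit points. It also converges if $f$ has at most countably many stationary points.*

*Proof. Ascent.* Convexity gives $K(r')-K(r)\ge\omega(r)(r^2-r'^2)$, that is,

$$G(r,r'):=K(r')-K(r)-2\omega(r)\,r'(r-r')\ \ge\ \omega(r)(r-r')^2\ \ge\ 0. \tag{3}$$

Since $r_{i,j}-r_{i,j+1}=x_i^T(\Theta_{j+1}-\Theta_j)$, equation (1) yields

$$f(\Theta_{j+1})-f(\Theta_j)=\sum_i w_i\,G(r_{i,j},r_{i,j+1}). \tag{4}$$

As $f\le\kappa(0)$, this proves (a). It also shows that $G(r_{i,j},r_{i,j+1})\to0$ for every $i$.

*Boundedness.* Suppose that $\|\Theta_{j+1}\|\to\infty$ and $\Theta_{j+1}/\|\Theta_{j+1}\|\to v$ along a subsequence. Fix $i$ as in (2). Then

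$$0\le r_{i,j+1}\,x_i^Tv/\|\Theta_{j+1}\|\ \to\ -(x_i^Tv)^2<0,$$

a contradiction.

*Vanishing steps.* If the steps do not tend to zero, then along a subsequence $(\Theta_j,\Theta_{j+1})\to(\Theta,\Theta+v)$ with $v\ne0$. Fix $i$ as in (2), and put $r=r_i(\Theta)$ and $r'=r_i(\Theta+v)$. Then $r-r'=x_i^Tv\ne0$ and $r'(r-r')\ge0$, so $|r'|<|r|$. Since $\omega(r_{i,j})>0$ and $r_{i,j}\to r$, the function $\omega$ is positive on $[0,|r|)$. Therefore $K(r')>K(r)$. But $G(r,r')=0$ by continuity, so (3) forces $\omega(r)=0$ and then $K(r')=K(r)$, a contradiction.

Letting $j\to\infty$ in (1) along any convergent subsequence now shows that $b$ vanishes at its limit. This proves (b).

*Convergence.* Let $\Theta^*$ be a limit point to which the sequence does not converge. For each small $\rho>0$, the sequence passes infinitely often from inside to outside the ball of radius $\rho$ about $\Theta^*$. The steps vanish, so the bounding sphere contains a limit point. Thus $\Theta^*$ is not isolated, and by (b) there are uncountably many stationary points. This proves (c). □

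*Remark.* Theorem 10 of [1] concerns the gradient step $\delta_j=k_jb$, where $k_j=\|b\|^2/(b^TAb)$ is evaluated at $\Theta_j$, and $\delta_j=0$ if $b=0$. Here $\delta_j^T(b-A\delta_j)=0$. This is all that (4) uses, so (a) holds for this variant too. Parts (b) and (c) follow if one also assumes that the sequence is bounded and that $A$ is invertible at its limit points. Indeed, (3) then gives $v^TA(\Theta)v=0$ for any limit pair $(\Theta,\Theta+v)$. Hence $\delta_j\to0$, and $\|b\|\le\|A\|\,\|\delta_j\|\to0$.

### 3.2 Convergence to a Local Maximum

Theorem 4 contains everything that the argument for Theorem 9 in [1] establishes under its tacit assumptions. Assertion 3 needs a separate argument, for which we assume:

**(H1)** $\kappa$ is real analytic on $(-\infty,0]$, with $\kappa'>0$ and $\kappa''>0$.

**(H2)** For each $\beta\ne0$, at least $2m+2$ of the numbers $x_i^T\beta$ are nonzero.

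The Gaussian kernel satisfies (H1). Condition (H2) holds when fitting the two slopes of a plane on any window containing a $3\times3$ block of pixels, since a line misses at least six of those nine.

We use two standard facts.

- *Parametric transversality* [16, Ch. 2]. Let $F:U\to\mathbb R^m$ be smooth with surjective derivative on an open set $U\subset\mathbb R^m\times\mathbb R^n$. Then for almost every $Y$, the matrix $D_\Theta F$ is invertible at every zero $(\Theta,Y)\in U$ of $F$.
- *Analytic zero sets* [17]. A real analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a null set.

Put $\psi(r)=r\,\omega(r)$. Differentiating $b$ gives

$$D_\Theta b=B-A,\qquad B(\Theta)=2\sum_i w_i\,r_i^2\,\kappa''(-r_i^2)\,x_ix_i^T. \tag{5}$$

**Lemma 5** *Assume (H1) and (H2). For almost every $Y\in\mathbb R^n$, the matrix $B$ is positive definite everywhere, and the Hessian of $f$ is invertible at every stationary point.*

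*Proof.* Call $Y$ exceptional if, at some $\Theta$, either $D_Yb$ is not surjective or $B$ is singular. We have

$$\frac{\partial(\beta^Tb)}{\partial Y_i}=w_i\big(\psi'(r_i)\,x_i^T\beta-\lambda\big),\qquad \lambda=\sum_l w_l\,\psi'(r_l)\,x_l^T\beta .$$

So for an exceptional $Y$ there are $\Theta$, a unit vector $\beta$ and a number $\lambda$ such that either $\psi'(r_i)\,x_i^T\beta=\lambda$ for all $i$, or $r_i\,x_i^T\beta=0$ for all $i$.

Since $K$ is bounded and non-constant, it is not a polynomial. The zeros of $\psi''$ are therefore isolated, and they include $0$ because $\psi$ is odd. Let $\Phi$ be the countable family consisting of the inverses of $\psi'$ on the open intervals complementary to these zeros, together with the constant functions whose values are these zeros.

By (H2), choose a set $I$ of $2m+2$ indices with $x_i^T\beta\neq0$. In both cases there are $\phi_i\in\Phi$ such that

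$$Y_i=c+x_i^T\Theta+\phi_i\big(\lambda/x_i^T\beta\big)\qquad(i\in I),$$

where $c=\sum_l w_lY_l$. The right side is smooth in $(c,\Theta,\beta,\lambda)$, which ranges over a manifold of dimension $2m+1$. Its image in $\mathbb R^{2m+2}$ is therefore null. There are countably many choices of $I$ and $(\phi_i)$, so the exceptional $Y$ form a null set.

Now apply parametric transversality to $b$ on the open set where $D_Yb$ is surjective. For a non-exceptional $Y$, this set contains every pair $(\Theta,Y)$. □

**Theorem 6 (Almost Sure Convergence to a Local Maximum)** *Assume (H1) and (H2). For Lebesgue almost every $Y$, parametric mean shift converges from every starting point, and for almost every starting point its limit is a strict local maximum of $f$.*

*Proof.* Take $Y$ as in Lemma 5. The stationary points are isolated, hence countable, so Theorem 4 gives convergence from every start.

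At a stationary point, (5) gives $DT=A^{-1}B$, which is invertible. Thus the analytic function $\det DT$ vanishes only on a null set. Elsewhere $T$ is a local diffeomorphism, so preimages of null sets under $T$ are null.

Let $\Theta^*$ be a stationary point that is not a strict local maximum. Its Hessian $2(B-A)$ is invertible, so it has a positive eigenvalue. In the inner product defined by $A(\Theta^*)$, the map $DT(\Theta^*)$ is then self-adjoint with positive eigenvalues, at least one of them above $1$. Split $\mathbb R^m=E_+\oplus E_-$ orthogonally, with eigenvalues at least $1+2\eta>1$ on $E_+$ and at most $1$ on $E_-$. Choose a closed ball about $\Theta^*$ on which $\|DT-DT(\Theta^*)\|\le\eta/2$. Let $W$ be the closed set of points whose orbits stay in this ball.

If two points of $W$ differ by $z=z_++z_-$ with $\|z_-\|\le\|z_+\|$, then their images differ by a vector $z'$ with

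$$\|z'_-\|\le(1+\eta)\|z_+\|\le\|z'_+\|.$$

This estimate iterates and both orbits are bounded, so $z=0$. Hence $W$ meets each translate of $E_+$ at most once, and it is null by Fubini's theorem. Every start that converges to $\Theta^*$ lies in the null set $\bigcup_{k\ge0}T^{-k}(W)$. A countable union over $\Theta^*$ completes the proof. □

## 4 Counterexamples

Both examples use equal weights and a list of pairs $(x_i,y_i)$ that is symmetric under negation, hence already centered. Any such list arises in the model of [1]: take distinct sites equidistant from the window center, choose $\mathbf g$ with $\mathbf g(\mathbf t_i)=x_i$, and set $Y_i=y_i$. We need not normalize $K$, since a constant factor does not affect the iteration and the variance is absorbed by $h_Y$.

In both examples $A(\Theta_j)$ is a positive multiple of the identity. The least squares step and the gradient step then coincide, so the examples refute Theorem 10 of [1] as well as Theorem 9.

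**Example 7 (A Limit That Is Not a Local Maximum)** *For the Gaussian kernel, with $m=1$ and $n=6$, an open half-line of starting points can converge to a point near which $f$ is strictly increasing.*

*Proof.* Take the pair $(1,1)$ twice, the pair $(1,-1)$ once, and their three negatives. With $K(r)=e^{-ar^2/2}$, the update is

$$T(\theta)=\tanh\big(a\theta+\tfrac12\log2\big).$$

By the intermediate value theorem, there is $q\in(0,1)$ with $q/(1-q^2)-\operatorname{artanh}q=\frac12\log2$. Put $a=1/(1-q^2)$. Then $T(-q)=-q$ and $T'(-q)=1$.

The map $T$ is increasing, and it is strictly convex where it is negative. Hence $\theta<T(\theta)<-q$ for all $\theta<-q$, and every such start converges to $-q$. Strict convexity also shows that $f'(\theta)=2A(\theta)(T(\theta)-\theta)$ is positive near $-q$ on both sides. □

This example satisfies (H1) and (H2), so Theorem 6 needs its exceptional set of data. It needs its exceptional starting points too. For any larger $a$ we have $f'(-q)<0<f'(0)$, and these inequalities persist for all nearby $Y$. Then $f$ has a strict local minimum, and a sequence started there never moves.

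**Example 8 (Estimates That Do Not Converge)** *There are a convex, continuously differentiable profile with $\kappa'>0$, data with $m=3$ and $n=32$, and a starting point for which $A(\Theta_j)$ is constant and the limit points of $\{\Theta_j\}$ fill a segment.*

*Proof.* We first build a kernel that realizes a prescribed recursion. We then fit the recursion to an oscillating path.

*The kernel.* Let $\gamma_0,\gamma_1,\gamma_2:[-\frac12,\frac12]\to[-1,1]$ be continuous and non-decreasing, and let $(c_0,c_1,c_2)=(2,5,8)$. For $|\tau|\le\frac12$ prescribe

$$\omega(c_k-\tau)=19-c_k+\gamma_k(\tau),\qquad \omega(19-c_k+\tau)=c_k-\gamma_k(\tau). \tag{6}$$

This defines $\omega$ on six intervals, with centers $e=2,5,\dots,17$. On each it is non-increasing and within $1$ of $19-e$. It therefore extends to a positive, continuous, non-increasing function on $[0,\infty)$ with an exponential tail. The kernel $K(r)=\int_{|r|}^\infty2s\,\omega(s)\,ds$ has finite moments and satisfies $\kappa'(-r^2)=\omega(|r|)$. Its profile is thus convex and strictly increasing.

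*The data.* Consider the pairs $(x,c_k)$ and $(x,c_k-19)$, and put $\tau=x^T\Theta_j$. If $|\tau|\le\frac12$, then by (6) their two values of $\omega$ sum to $19$, and their weighted mean ordinate is $\gamma_k(\tau)$. In (1) they act as a single observation $(x,\gamma_k(\tau))$ of constant weight.

Include these two pairs, and their negatives, for each of eight vectors $x$:

- $(1,\pm1,0)$ and $(-1,0,\pm1)$, with $k=0$;
- $(0,1,0)$ twice, with $k=1$;
- $(0,0,1)$ twice, with $k=2$.

These eight vectors satisfy $\sum xx^T=4I$. As long as all $|x^T\Theta_j|\le\frac12$, we therefore have $A(\Theta_j)=\frac{19}4I$ and $4\Theta_{j+1}=\sum x\,\gamma_k(x^T\Theta_j)$. Take $\gamma_0(\tau)=\tau+\tau^2$ and write $\Theta=(p,u_1,u_2)$. The update becomes

$$p^+=p+\tfrac12(u_1^2-u_2^2),\qquad 2u_1^+=(1+2p)u_1+\gamma_1(u_1),\qquad 2u_2^+=(1-2p)u_2+\gamma_2(u_2). \tag{7}$$

*The orbit.* For small $\varepsilon>0$ and real $s\ge s_0=1/\varepsilon$, set

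$$p(s)=\varepsilon\sin\log s,\qquad u_1(s)=s^{-1/2},\qquad u_2(s)=\big(s^{-1}-2p(s+1)+2p(s)\big)^{1/2}.$$

Since $|p'|\le\varepsilon/s$ and $|p''|\le2\varepsilon/s^2$, we have, uniformly in $s$,

$$u_k=s^{-1/2}(1+O(\varepsilon)),\qquad u_k'=-\tfrac12s^{-3/2}(1+O(\varepsilon)).$$

Thus $u_k$ decreases strictly to zero, and we may define $\gamma_k$ on $(0,u_k(s_0)]$ by

$$\gamma_k(u_k(s))=2u_k(s+1)-(1\pm2p(s))\,u_k(s),$$

with the upper sign for $k=1$ and the lower sign for $k=2$. This function tends to $0$ at $0$, and its slope is

$$2\,\frac{u_k'(s+1)}{u_k'(s)}-1\mp2p(s)\mp2p'(s)\frac{u_k(s)}{u_k'(s)}=1+O(\varepsilon).$$

Fix $\varepsilon$ so small that this slope lies in $[0,2]$ and $|p|+u_k\le\frac12$. Extend $\gamma_k$ continuously, with slope $1$, to the rest of $[-\frac12,\frac12]$. It is then non-decreasing with $|\gamma_k|\le1$, as required.

By construction, $\Theta_j=(p,u_1,u_2)(s_0+j)$ satisfies (7). Since $\log(s_0+j)$ tends to infinity with increments tending to zero, the set of limit points is $[-\varepsilon,\varepsilon]\times\{(0,0)\}$. □

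## 5 Conclusions

For a differentiable, convex, non-decreasing profile, a well defined parametric mean shift sequence has convergent likelihood values, bounded iterates, vanishing steps and stationary limit points. All of this follows from inequality (3) and Lemma 3, and one isolated limit point then gives convergence. Convexity alone guarantees neither convergence of the parameters nor maximality of the limit. Under (H1) and (H2), which cover Gaussian plane fitting, the full conclusion stated in [1] holds with probability one whenever the data and the starting point have a joint density.
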